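# The Exact Limits of Rescaled Convex Penalized Estimation, Attained via $R^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex penalties select variables at the price of shrinking the important ones. Holter and Stallrich proposed undoing this shrinkage with one least-squares multiplier, the $\alpha$-Modification, and conjectured that it improves rates of convergence. We determine exactly what the multiplier can achieve, over all convex penalties. Consider an isotropic Gaussian design and $s$ strong coefficients, and let $\kappa$ bound the ratio of their sum of squares to the smallest of their squares. Put $L=\log(p/s)$. Without the multiplier, the best worst-case squared error is $2\sigma^2sL/(n-2sL)$. With it, the best error is $\sigma^2s/(n-2\kappa L)$ when $n>2\kappa L$. This is the error of oracle least squares after discarding $2\kappa L$ observations. When $n<2\kappa L$, the multiplier gains exactly the factor $1-n/(2\kappa L)$. The reverse Huber penalty attains both values, and tuning it by validation $R^2$ does so without knowledge of the sparsity, signal size or noise level.

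## 1. Introduction

A sparse predictive model should discard the irrelevant variables and estimate the rest as well as if they had been known in advance. We study this goal in the linear model
$$y=X\beta^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$
where $\beta^*\in\mathbb R^p$ has support $\mathcal M^*$ of size $s$. Unless stated otherwise, the entries of $X$ are independent $N(0,1)$ variables, independent of $\epsilon$. The squared Euclidean error $\|b-\beta^*\|^2$ is then also the excess prediction error of $b$. Oracle least squares on $\mathcal M^*$ has error about $\sigma^2s/n$.

A *convex penalty* is a nonrandom, proper, closed, convex function $P:\mathbb R^p\to(-\infty,\infty]$ for which
$$\hat\beta_P\in\arg\min_b\ \frac1{2n}\|y-Xb\|^2+P(b)$$
exists almost surely. Ties are broken by minimum norm. The penalty need not be separable, symmetric or homogeneous.

Holter and Stallrich [1] observed that such an estimate can have a good direction and a poor length. They proposed tuning by cross-validated squared correlation (AR2 CV), which ignores length. They also proposed the $\alpha$-modified estimate $\hat\alpha\hat\beta_P$, where
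$$\hat\alpha=\frac{y^TX\hat\beta_P}{\|X\hat\beta_P\|^2}.$$
They proved that the modification preserves consistency for fixed $p$, and left open whether it gives faster rates.

We answer the minimax form of this question, with exact constants. Let
$$\Theta=\{\beta:\ \beta\text{ has exactly }s\text{ nonzero entries, each of magnitude at least }a,\ \ \|\beta\|\le A\},$$
$$L=\log(p/s),\qquad \kappa=A^2/a^2,\qquad \delta=2sL/n,\qquad \gamma=2\kappa L/n .$$
Under the conditions of Section 3.2, the smallest worst-case error over $\Theta$ is, to first order and in probability,
$$\mathcal E_{\rm cvx}=\frac{\sigma^2\delta}{1-\delta}$$
for unmodified convex estimators. For $\alpha$-modified convex estimators it is
$$\mathcal E_{\rm mod}=\begin{cases}\dfrac{\sigma^2s}{n-2\kappa L},& n>2\kappa L,\\[2ex] \Big(1-\dfrac{n}{2\kappa L}\Big)\mathcal E_{\rm cvx},& n<2\kappa L.\end{cases}\tag{1}$$
Thus the multiplier improves the rate above the threshold $n=2\kappa L$, and at most the constant below it.

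For example, take $p=n^2$, $s=\lfloor\sqrt n\rfloor$, $a=1$ and $A^2=4s$. Every convex penalty loses a factor of at least $(3+o(1))\log n$ to the oracle somewhere on $\Theta$. One convex fit followed by one multiplication loses a factor $1+o(1)$.

Section 2 reviews related work. Section 3 gives the lower bound for general penalties. Section 4 gives the matching estimator, a support recovery result for correlated predictors, and the guarantee for AR2 CV. Section 5 lists what remains open. All proofs are in the Supplementary Materials.

## 2. Background

### 2.1 Penalized Estimators and Shrinkage

The usual remedies for the bias of the Lasso [2] are nonconvex penalties, such as SCAD [3] and MCP [4], or a second fit on the selected variables [5]. Nonconvex procedures are known to attain the oracle rate on strong signals [6] and to recover the support without incoherence conditions [7]. Our question is how much of this is possible with a fixed convex penalty and one scalar.

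Rescaling to undo quadratic shrinkage goes back to the Elastic Net [8]. The reverse Huber, or *berhu*, penalty is due to Owen [9]. It differs from MCP by a quadratic, a connection that appears in work on perspective relaxations [10]. An adaptive version with data-dependent weights has an oracle property in fixed dimension [11].

### 2.2 Lower Bounds for Convex Penalties

Bellec [12] bounded the large-signal bias of seminorm penalties from below. The form of $\mathcal E_{\rm cvx}$ is familiar from the noise sensitivity of the Lasso [13].

The closest work is by Celentano and Montanari [14], who bound the error of convex estimators through a Gaussian sequence model. They take $n/p$ to a positive constant and impose a bounded-width condition on the penalty. Tan, Yang and Rush [15] study rotationally invariant designs.

The bounds of [14] resolve errors of order $\sigma^2$. Formula (1) requires resolution $\sigma^2s/n\to0$, even when the unmodified estimate has error of order $\sigma^2$. We therefore replace the usual Gaussian min-max comparison [16] by a density calculation. Obtaining densities from optimality conditions is an established idea, used in estimator augmentation [17] and in Kac–Rice analyses of empirical risk [18].

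### 2.3 Tuning Parameter Selection

Chetverikov, Liao and Chernozhukov [19] proved near-minimax rates for the Lasso tuned by squared-error cross validation. Lecué and Mitchell [20] proved oracle inequalities for the average of the fits from the training folds. We use the same averaging in Section 4.2.

## 3. Methodology

### 3.1 Why Can One Scalar Be Enough?

With infinitely many observations, the estimate would be $\operatorname{prox}_P(\beta^*)$, where
$$\operatorname{prox}_P(v)=\arg\min_b\ \tfrac12\|v-b\|^2+P(b).$$
A multiplier can remove the bias $d=\beta^*-\operatorname{prox}_P(\beta^*)$ only if $d$ is parallel to $\beta^*$. For the Lasso with $\lambda<a$, $d=\lambda\operatorname{sign}(\beta^*)$, so this requires equal magnitudes. Consider instead the berhu penalty
$$P_{\lambda,\rho}(b)=\sum_{j=1}^p\int_0^{|b_j|}\max(\lambda,\rho v)\,dv,\qquad \theta=\frac{\rho}{1+\rho}.$$
For $\lambda<a$ its bias is
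$$d_j=\operatorname{sign}(\beta_j^*)\max(\lambda,\theta|\beta_j^*|),\tag{2}$$
and this equals $\theta\beta^*_j$ whenever $\theta a\ge\lambda$.

The following heuristic explains the threshold. The bias enters the residuals and raises their variance to $\tau^2=\sigma^2+\theta^2A^2$. Keeping irrelevant variables out requires $\lambda^2\approx2\tau^2L/n$. With $\theta a=\lambda$, this gives $\tau^2=\sigma^2+\gamma\tau^2$. A solution exists only for $\gamma<1$, and then the error $s\tau^2/n$ is the first line of (1). Theorem 1 shows that no convex penalty avoids this feedback.

### 3.2 The Limits of the $\alpha$-Modification

We fix $\sigma>0$, let $n\to\infty$, and assume the following.

- **(C1)** $L\to\infty$, $\limsup\delta<1$, and $\gamma\to\gamma_0\in[0,\infty]$ with $\gamma_0\ne1$.
- **(C2)** $na^2/(\sigma^2L)\to\infty$ and $\kappa\ge2s$.
- **(C3)** $\log(n+p+A/\sigma)=o(s)$.

Condition (C2) says that the signals are strong and that their magnitudes may differ. Condition (C3) holds when all quantities grow polynomially.

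**Theorem 1.** *Assume (C1)–(C3). Let $\mathcal P_n$ be any family of convex penalties with $\log|\mathcal P_n|=o(s)$, and fix $\eta_0>0$. There is $c>0$ such that, for all large $n$, some $\beta^*\in\Theta$ satisfies*
$$\min_{P\in\mathcal P_n}\ \inf_{\alpha\ge1/2}\|\alpha\hat\beta_P-\beta^*\|^2\ge(1-\eta_0)\mathcal E_{\rm mod},\qquad \min_{P\in\mathcal P_n}\|\hat\beta_P-\beta^*\|^2\ge(1-\eta_0)\mathcal E_{\rm cvx}$$
*with probability at least $1-e^{-cs}$.*

The penalties may depend on $(n,p,s,a,A,\sigma)$. The penalty and the multiplier may be selected by any rule, even one that sees $\beta^*$. The range $\alpha\ge1/2$ includes the $\alpha$-Modification of every convex penalty minimized at zero, since then $\hat\alpha\ge1$ [1, Theorem 1].

The proof uses two lemmas. The first transfers events to the sequence model. Write $\tau(b)^2=\sigma^2+\|b-\beta^*\|^2$.

**Lemma 1.** *Let $P$ be twice continuously differentiable and strongly convex. Let $n\ge2$, $\tau_0\ge\sigma$, $\nu=\tau_0/\sqrt{n-1}$ and $Y\sim N(\beta^*,\nu^2I_p)$. There is a random $T>0$, whose law given $Y$ does not depend on $\beta^*$, such that*
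$$\mathbb P(\hat\beta_P\in\mathcal B)\le 32(n+p)\frac{\tau_0}{\sigma}\,\mathbb P\big(\operatorname{prox}_{TP}(Y)\in\mathcal B\big)+e^{-(n+p)/2}$$
*for every $\beta^*$ and every Borel set $\mathcal B\subseteq\{b:\tau_0^2\le\tau(b)^2\le(1+n^{-1/2})\tau_0^2\}$.*

The second lemma concerns a least favorable prior. Put $k=s-1$ and $\omega=\sigma L^{1/4}/\sqrt n$, and let
$$\beta^\circ=(a+\omega U_1,\dots,a+\omega U_k,\ B,\ 0,\dots,0),\qquad B^2=A^2-k(a+\omega)^2,$$
with independent $U_i$ uniform on $[0,1]$. Set $\beta^*=\pi\beta^\circ$ for a uniform random permutation $\pi$. By (C2), $\beta^*\in\Theta$ for large $n$.

Let $\mathcal K$ be the set of positions of the $k$ small entries, and let $\bar b=k^{-1}\sum_{j\in\mathcal K}b_j$. Call $b$ *aligned* if $\|\alpha b-\beta^*\|^2\le\mathcal E_{\rm cvx}$ for some $\alpha\ge1/2$. Note that $\mathcal E_{\rm cvx}=O(\sigma^2\delta)=o(sa^2)$.

**Lemma 2.** *Assume (C1)–(C3). Draw $\beta^*$ from this prior, let $Y\sim N(\beta^*,\nu^2I_p)$ with $\nu\ge\sigma/\sqrt n$, and put $u=\nu\sqrt{2L}$. Fix $\eta\in(0,1/5)$ and a sequence $\nu_1\asymp\sigma/\sqrt n$. For some $c>0$ and all large $n$, each event below has probability at most $e^{-cs}$, uniformly in $\nu$, in the convex penalty $P$, and in the randomized estimator $\tilde b$ based on $Y$.*

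*(a) When $u\le(1+\eta)a$: some $b=\operatorname{prox}_{tP}(Y)$, $t>0$, is aligned and satisfies $\|b-\beta^*\|^2\le2n\nu^2$ and $\bar b>a-(1-3\eta)u$.*

*(b) When $u>(1+\eta)a$: $\tilde b$ is aligned.*

*(c) When $\nu\ge\nu_1$: $\inf_{\alpha\in\mathbb R}\|\alpha\tilde b-\beta^*\|^2\le(1-4\eta)s\nu_1^2$.*

Part (a) says that a convex estimate with the right direction must shrink the small coefficients by about $u$. Parts (b) and (c) are information bounds.

## 4. The $\alpha$-Modified Berhu Estimator

### 4.1 Error and Support Recovery

Stochastic order symbols below are uniform over $\Theta$. We first show that the estimate stays close to its population version.

**Lemma 3.** *Assume (C1)–(C3) and $\lambda<a$. Define $d$ by (2) and put $\tau^2=\sigma^2+\|d\|^2$. Suppose that $\tau=O(\sigma)$ and $\lambda\ge(1+\eta)\tau\sqrt{2L/n}$ for a fixed $\eta>0$. Then the berhu estimate is $\hat\beta=\beta^*-d+h$, where*
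$$\|h\|^2\le(1+o_P(1))\frac{s\tau^2}{n},\qquad \sqrt{L/s}\,\sum_{j\notin\mathcal M^*}|h_j|=o_P\big(\sigma\sqrt{s/n}\big).$$

**Theorem 2.** *Assume (C1)–(C3). There are $\lambda$ and $\rho$, depending only on $(n,p,s,a,A,\sigma)$, for which the berhu estimate satisfies*
$$\|\hat\alpha\hat\beta-\beta^*\|^2\le(1+o_P(1))\,\mathcal E_{\rm mod}.$$
*With $\rho=0$ and a suitable $\lambda$, it satisfies $\|\hat\beta-\beta^*\|^2\le(1+o_P(1))\mathcal E_{\rm cvx}$.*

Both bounds in Theorem 1 are therefore sharp. The same mechanism gives exact support recovery for correlated predictors with known covariance, without an irrepresentable condition.

**Theorem 3.** *Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, with $\Sigma_{jj}\le1$ and $\Sigma\succeq\mu I$ for a fixed $\mu>0$. Suppose that $s\ge1$, $\min_{j\in\mathcal M^*}|\beta_j^*|\ge a$, $p\to\infty$, and*
$$(\sigma^2+\beta^{*T}\Sigma\beta^*)\log p=o(na^2).$$
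*Put $\lambda=2\sigma\sqrt{\log p/n}$ and $\rho=2\lambda/(\mu a)$, and use the convex penalty*
$$P(b)=\tfrac\rho2\,b^T(\Sigma-\mu I)b+P_{\lambda,\rho\mu}(b).$$
*Then $\hat\beta_P$ has support $\mathcal M^*$ with probability tending to one, and*
$$\|X(\hat\alpha\hat\beta_P-\hat\beta^{\mathcal M^*}_{OLS})\|^2=o_P(\sigma^2s).$$

The oracle's own error $\|X(\hat\beta^{\mathcal M^*}_{OLS}-\beta^*)\|^2$ has law $\sigma^2\chi^2_s$, so the two estimators agree to first order.

### 4.2 Tuning by AR2 Cross Validation

Take a fixed number $K$ of disjoint validation folds $(y_j,X_j)$, each with $m\le n/2$ rows. Let $\lambda$ and $\rho$ range over $\{(1+1/n)^i:|i|\le n^2\}$. Let $b_j$ be the berhu estimate computed from the $n-m$ rows outside fold $j$. Choose $(\lambda,\rho)$ to minimize the criterion of [1],
$$\mathrm{AR2}=\frac1K\sum_{j=1}^K\big[1-\operatorname{Corr}(y_j,X_jb_j)^2\big].$$
Report $\tilde\beta=K^{-1}\sum_j\tilde\alpha_jb_j$, where $\tilde\alpha_j$ is the slope in the simple regression of $y_j$ on $X_jb_j$. If $b_j=0$, set the correlation and the slope to zero.

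**Theorem 4.** *Assume that (C1)–(C3) hold at sample size $n-m$, and that $ms/(n\log n)\to\infty$. Then*
$$\|\tilde\beta-\beta^*\|^2\le(1+o_P(1))\,\mathcal E_{\rm mod},$$
*where $\mathcal E_{\rm mod}$ is evaluated at sample size $n-m$.*

Ordinary $K$-fold splitting has $m=n/K$. If $s/\log^2n\to\infty$, the choice $m=\lceil n/\log n\rceil$ attains (1) at the full sample size, using none of $s,a,A,\sigma$. By Theorem 1, any tuning rule that returns an unmodified full-sample fit from this grid has worst-case error at least $(1-o(1))\mathcal E_{\rm cvx}$. For $\gamma_0<1$, that is larger by the diverging factor $2L(1-\gamma)/(1-\delta)$.

## 5. Discussion

Above the threshold $n=2\kappa\log(p/s)$, a suitable convex penalty places essentially all of its bias in the length of the estimate. A scale-free criterion such as $R^2$ can find this penalty, and one multiplier then restores the oracle rate. Below the threshold, every convex penalty also distorts the direction.

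Several questions remain. The sharp constants are proved only for isotropic Gaussian designs, and Theorem 3 needs the covariance to be known. We have not treated the critical window $\gamma\to1$ or nearly equal magnitudes, $\kappa<2s$. Theorem 4 concerns averaged fold estimates and does not cover refitting on all the data at the selected tuning parameters.

## Supplementary Materials

### A. Detailed Proofs for Theoretical Results

We prove the two lemmas of Section 3 before Theorem 1.

**Proof of Lemma 1.** Put $Q=nP$ and $m=n-1$, and let $Q^*$ be the convex conjugate of $Q$.

*Step 1: the density of the residual.* For the residual $\mathbf r=y-X\hat\beta_P$, the optimality condition reads $\hat\beta_P=\nabla Q^*(X^T\mathbf r)$. For fixed $X$, the map
$$\mathbf r\mapsto y=\mathbf r+X\nabla Q^*(X^T\mathbf r)$$
is therefore a $C^1$ bijection. Its Jacobian is $\det(I+XMX^T)$, where $M=\nabla^2Q^*(X^T\mathbf r)\succ0$.

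Put $r=\|\mathbf r\|$ and $w=X^T\mathbf r/r$. Then $b=\nabla Q^*(rw)$, $M$, $d=\beta^*-b$ and $\tau=\tau(b)$ are functions of $(r,w)$, and $\epsilon=\mathbf r-Xd$.

By rotational invariance, we may compute with $\mathbf r$ along the first axis. The first row of $X$ is then $w^T$. Each of the other $m$ rows $g$ carries the weight $\exp(-(g^Td)^2/2\sigma^2)$. This weight has Gaussian mean $\sigma/\tau$, and it tilts the covariance of $g$ to $\Gamma=(I+dd^T/\sigma^2)^{-1}\preceq I$. Hence $(r,w)$ has density
$$f(r,w)=|S^{n-1}|\,r^m(2\pi\sigma^2)^{-n/2}\,\phi_p(w)\,e^{-(r-w^Td)^2/2\sigma^2}\,(\sigma/\tau)^m\,\mathcal J,$$
$$\mathcal J=\mathbb E\det\big(H+M^{1/2}\Gamma^{1/2}G^TG\,\Gamma^{1/2}M^{1/2}\big),\qquad H=I+M^{1/2}ww^TM^{1/2}.$$
Here $\phi_p$ is the standard Gaussian density and $G$ is an $m\times p$ standard Gaussian matrix.

*Step 2: the determinant.* Let $e_j(N)$ be the $j$th elementary symmetric function of the eigenvalues of $N\succeq0$. The Cauchy–Binet formula and the inequality $x^i/i!\le e^x$ give, for every $x>0$,
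$$\mathbb E\det(I+GNG^T)=\sum_{j\le m}\frac{m!}{(m-j)!}e_j(N)\le m!\,e^xx^{-m}\det(I+xN).$$
Apply this with $N=\Gamma^{1/2}M^{1/2}H^{-1}M^{1/2}\Gamma^{1/2}$, and use $\Gamma\preceq I$. We obtain
$$\mathcal J\le m!\,e^xx^{-m}\det(H+xM)=m!\,e^xx^{-m}\det(I+xM)\,(1+\chi),$$
where $\chi=w^TM(I+xM)^{-1}w\ge0$.

*Step 3: the sequence model.* Take $x=r/\nu$ and $Y=b+\nu w$. For fixed $r$, the map $w\mapsto Y$ is a diffeomorphism with Jacobian $\nu^p\det(I+xM)$. Moreover $b=\operatorname{prox}_{(n\nu/r)P}(Y)$. We have
$$\phi_p(w)=\phi_p\Big(\frac{Y-\beta^*}\nu\Big)e^{-w^Td/\nu+\|d\|^2/2\nu^2},\qquad \frac{r-w^Td}{\nu}-\frac{(r-w^Td)^2}{2\sigma^2}\le\frac{\sigma^2}{2\nu^2}.$$
It follows that
$$f(r,w)\,dw\,dr\le\frac{C_n}{\sigma}\Big(\frac\nu\tau\Big)^me^{\tau^2/2\nu^2}\cdot\nu^{-p}\phi_p\Big(\frac{Y-\beta^*}\nu\Big)(1+\chi)\,dY\,dr,\tag{3}$$
where $C_n=|S^{n-1}|(2\pi)^{-n/2}m!$.

The duplication formula and Stirling's bound give $C_n\le\sqrt{2m}\,(m/e)^{m/2}e^{1/6}$. For $b\in\mathcal B$, put $v=\tau^2/\tau_0^2\in[1,1+n^{-1/2}]$. Then
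$$(\nu/\tau)^me^{\tau^2/2\nu^2}=(e/m)^{m/2}e^{m(v-1-\log v)/2}\le(e/m)^{m/2}e^{1/4}.$$
So the factor before the dot in (3) is at most $3\sqrt n/\sigma$.

*Step 4: integration along the path.* Let $W=3\sqrt{n+p}$. Outside an event of probability $e^{-(n+p)/2}$, the matrix $[X,\epsilon/\sigma]$ has operator norm at most $W$. In that case $\hat\beta_P\in\mathcal B$ implies
$$\|w\|\le W,\qquad r\le\sqrt2\,W\tau_0.\tag{4}$$
Fix $Y$ and differentiate $Y=\nabla Q^*(rw)+\nu w$ with respect to $r$. This gives $\chi=-\frac\nu2\frac{d}{dr}\|w\|^2$. The values of $r$ that satisfy (4) therefore form an interval, on which $(1+\chi)\,dr$ has mass at most $\sqrt2W\tau_0+\nu W^2/2$.

Given $Y$, this measure does not depend on $\beta^*$. Draw $r$ from its normalization and set $T=n\nu/r$. If the mass is zero, set $T=1$. Integrating (3) proves the lemma, because $3\sqrt n\,(\sqrt2W\tau_0+\nu W^2/2)\le32(n+p)\tau_0$. ∎

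**Proof of Lemma 2(a).** Write $Y=\pi Y^\circ$ with $Y^\circ=\beta^\circ+\nu Z$, and work in the unpermuted coordinates. An aligned vector has the form $b=(\beta^\circ+h)/\alpha$, where $\alpha\ge1/2$ and $\|h\|\le C\sqrt k\,u$ for a constant $C$. The idea is to swap the small signal coordinates with large noise coordinates.

*Step 1: partners.* Let $g=\lceil4C^2/\eta^2\rceil$. From the null coordinates, form $g$ disjoint groups, each made of $k$ disjoint blocks of size $\lfloor(p-s)/(gk)\rfloor$. Within a group, the *partner* $i'$ of $i\le k$ is the coordinate of block $i$ at which $Y^\circ$ is largest.

The null coordinates of an aligned $b$ have squared norm at most $4C^2ku^2$. Hence some group satisfies
$$\Big|k^{-1}\sum_ib_{i'}\Big|\le\eta u.\tag{5}$$
By a union bound, we may fix one group and consider only vectors that satisfy (5).

Write $Y^\circ_i-Y^\circ_{i'}=a-u+\zeta_i$. The maximum of $Z$ over a block, divided by $\sqrt{2L}$, tends to one in $L^2$. Also $\omega=o(u)$. Thus, given $U$, $\|\zeta\|/\nu$ is a $\sqrt2$-Lipschitz function of $Z$ with mean $o(\sqrt{kL})$.

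Let $\eta_1\in(0,\eta)$ be a small constant, chosen below. By Gaussian concentration, with probability $1-e^{-cs}$,
$$\|\zeta\|\le\eta_1\sqrt k\,u,\qquad \|Z\|^2\le4(n+p).$$
Fix $(U,Z)$ with these properties. Only $\pi$ is now random.

*Step 2: cells.* Let $\mathcal V$ be the set of vectors that satisfy (5) and the three conditions imposed on $b$ in (a). For $b\in\mathcal V$, let $x_i=b_i-b_{i'}$, with mean $\bar x$. Since $u\le(1+\eta)a$,
$$\bar x\ge\eta u,\qquad \psi:=\bar x-a+u\ge2\eta u,\qquad \|x-\bar x\mathbf 1\|\le C'\sqrt k\,u,\tag{6}$$
where $C'=2+3C$.

Partition $\mathcal V$ into cells according to the integers $\lfloor\bar x/(\eta_1u)\rfloor$ and $\lfloor\|Y^\circ-b\|^2/u^2\rfloor$. The bounds on $\|b-\beta^\circ\|$ and $\|Z\|$ show that the number of nonempty cells is polynomial in $n+p$. By (C3), it is $e^{o(s)}$.

For $J\subseteq\{1,\dots,k\}$, let $\varsigma_J$ swap $i$ with $i'$ for each $i\in J$. Given $\pi$, call $J$ *bad* if
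$$\pi\varsigma_Jb=\operatorname{prox}_{tP}(\pi\varsigma_JY^\circ)\quad\text{for some }b\in\mathcal V,\ t>0.$$
Choose one such $b$ for each bad $J$. Every $\pi\varsigma_J$ is uniformly distributed. So the probability that we must bound equals the expected fraction of bad sets.

*Step 3: bad sets in one cell are not nearly complementary.* Suppose that $J$ and $J'$ are bad, that their vectors $b$ and $b'$ lie in one cell, and that $D=J\triangle J'$ has $|D|\ge(1-\eta_1^2)k$. Label them so that $P(\pi\varsigma_{J'}b')\le P(\pi\varsigma_Jb)$.

The subgradient inequality for the proximal map gives $\langle Y^\circ-b,\varsigma_Db'-b\rangle\le0$. Therefore
$$\|b-\varsigma_Db'\|^2\le\|Y^\circ-\varsigma_Db'\|^2-\|Y^\circ-b\|^2\le\|Y^\circ-\varsigma_Db'\|^2-\|Y^\circ-b'\|^2+u^2.$$
The right side equals $2\sum_D(a-u+\zeta_i)x_i'+u^2$. The left side is at least
$$\tfrac12\sum_D(x_i+x'_i)^2\ge2\sum_D\big[\bar x(x_i+x_i')-\bar x^2\big].$$
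Rearranging,
$$\bar x\sum_D(x_i-\bar x)+\sum_Dx_i'(\psi-\zeta_i)\le u^2/2.\tag{7}$$

The numbers $x_i-\bar x$ sum to zero, and $|D^c|\le\eta_1^2k$. So (6) gives $|\sum_D(x_i-\bar x)|\le\eta_1C'ku$, and the same bound holds for $x'$. Also
$$\Big|\sum_Dx_i'\zeta_i\Big|\le\eta_1ku(\bar x'+C'u),\qquad \bar x\le2\bar x'.$$
By (6), the left side of (7) is thus at least $k\psi\bar x'(1-O(\eta_1))$, with a constant that depends only on $\eta$ and $C$. For small $\eta_1$ it is at least $k\eta^2u^2$. This contradicts (7) when $k$ is large.

*Step 4: counting.* By Step 3, the bad sets assigned to one cell form a family at Hamming distance more than $\eta_1^2k$ from the family of their complements. The bounded differences inequality shows that two subsets of $\{0,1\}^k$ at distance $\ell$ have product of uniform measures at most $e^{-\ell^2/k}$. Each cell therefore accounts for a fraction at most $e^{-\eta_1^4k/2}$ of all sets. Summing over the $e^{o(s)}$ cells proves (a). ∎

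**Proof of Lemma 2(b) and (c).** In both parts we choose a reference law $\mathbb P_0$, with likelihood ratio $\Lambda=d\mathbb P/d\mathbb P_0$, and use
$$\mathbb P(E)\le\mathbb P(\Lambda>\Lambda_0)+\Lambda_0\,\mathbb P_0(E).\tag{8}$$

(b) Condition on $U$ and on the position of $B$. Under $\mathbb P_0$, remove the $k$ small entries from the mean of $Y$, so that $Y$ is independent of $\mathcal K$.

If $\tilde b$ is aligned, only $o(s)$ coordinates of $\alpha\tilde b-\beta^*$ have magnitude $a/2$ or more. The $s$ largest coordinates of $\tilde b$ then include at least $(1-\eta/8)k$ elements of $\mathcal K$. Under $\mathbb P_0$, this has probability at most $2^k(s/(p-1))^{(1-\eta/8)k}$.

Under $\mathbb P$, $\log\Lambda\sim N(V/2,V)$, where $V\le k(a+\omega)^2/\nu^2\le2kL(1-\eta/2)$ for large $n$. Take $\log\Lambda_0=(1-3\eta/8)kL$. Then (8) is at most $e^{-\eta^2kL/256}+e^{-(\eta/4-o(1))kL}$.

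(c) A randomized estimator can add noise to its input, so it suffices to treat $\nu=\nu_1$. Then $\omega/\nu\to\infty$ and $\omega/\nu=e^{o(k)}$. Condition on $\pi$ and on the coordinates of $Y$ outside $\mathcal K$. Under $\mathbb P_0$, let the coordinates in $\mathcal K$ be independent of $U$ and of each other, with density
$$\frac{\exp\{-\eta\operatorname{dist}(\cdot,[a,a+\omega])^2/2\nu^2\}}{\omega+\nu\sqrt{2\pi/\eta}}.$$
Except with $\mathbb P$-probability $e^{-ck}$, we have $\|(Y-\beta^*)_{\mathcal K}\|^2\ge(1-\eta)k\nu^2$. On that event,
$$\Lambda\le\Lambda_0:=\Big(\frac{\omega+\nu\sqrt{2\pi/\eta}}{\nu\sqrt{2\pi}}\Big)^ke^{-(1-\eta)^2k/2}.$$

For large $n$, the event in (c) places $\beta^*_{\mathcal K}$ within distance $\nu\sqrt{(1-3\eta)(k-1)}$ of a line determined by $\tilde b$. The part of this tube inside $[a,a+\omega]^k$ has length at most $\omega\sqrt k$. A $j$-dimensional ball of radius $r$ has volume at most $(2\pi er^2/j)^{j/2}$. Therefore
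$$\mathbb P_0(E)\le\omega^{1-k}\sqrt k\,\big(2\pi e(1-3\eta)\nu^2\big)^{(k-1)/2},$$
and $\Lambda_0\mathbb P_0(E)\le e^{-\eta k/2+o(k)}$. ∎

**Proof of Theorem 1.** Draw $\beta^*$ from the prior. First consider one smooth, strongly convex penalty, and write $b=\hat\beta_P$ and $\tau=\tau(b)$. If $b$ is not aligned, both bounds hold, because $\mathcal E_{\rm mod}\le\mathcal E_{\rm cvx}$ for large $n$.

*Step 1: transfer.* An aligned $b$ has $\tau\le\sigma+4A$. By (C3), this range is covered by $e^{o(s)}$ of the shells in Lemma 1, and the factor in that lemma is $e^{o(s)}$ for each of them. On each shell, $\operatorname{prox}_{TP}(Y)$ is a randomized estimator and $\sqrt k\,u=(1+o(1))\sqrt\delta\,\tau$.

Fix a small $\eta$ and a deterministic sequence $\tau_1\asymp\sigma$. Apply Lemmas 1 and 2 on every shell, with $\nu_1^2=\tau_1^2/(n+\sqrt n)$. With probability $1-e^{-cs}$, if $b$ is aligned then
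$$\sqrt k\,(a-\bar b)\ge(1-4\eta)\sqrt\delta\,\tau,\tag{9}$$
$$\tau\ge\tau_1\ \Longrightarrow\ \inf_\alpha\|\alpha b-\beta^*\|^2\ge(1-5\eta)s\tau_1^2/n.\tag{10}$$

*Step 2: geometry.* Put $q=(1-5\eta)^2$ and $e=k^{-1/2}\mathbf 1_{\mathcal K}$. The left side of (9) is at most $\langle\beta^*-b,e\rangle$. Hence $\|b-\beta^*\|^2\ge q\delta(\sigma^2+\|b-\beta^*\|^2)$, that is,
$$\|b-\beta^*\|^2\ge\frac{\sigma^2q\delta}{1-q\delta}.\tag{11}$$

Let $x$ and $z$ be the norms of the components of $\beta^*-b$ parallel and orthogonal to $\beta^*$. Then $\tau^2=\sigma^2+x^2+z^2$, and $\|\alpha b-\beta^*\|\ge\alpha z$. The squared cosine between $e$ and $\beta^*$ is $(1+o(1))\delta/\gamma$, and $\delta/\gamma\le1/2$. So (9) gives
$$\sqrt{q\delta}\,\tau\le x\sqrt{\delta/\gamma}+z\sqrt{1-\delta/\gamma}.\tag{12}$$

*Step 3: the case $\gamma_0>1$.* Take $\eta$ small enough that $q\gamma_0>1$. The Cauchy–Schwarz inequality gives
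$$x/\sqrt\gamma+\sqrt{(q-1/\gamma)(\sigma^2+z^2)}\le\sqrt q\,\tau.$$
Combining this with (12), we get $\delta(q-1/\gamma)(\sigma^2+z^2)\le z^2(1-\delta/\gamma)$. Thus
$$z^2\ge\frac{\sigma^2\delta(q-1/\gamma)}{1-q\delta}.\tag{13}$$
If $\alpha\ge1/2$ gives error at most $\mathcal E_{\rm cvx}$, then $\alpha\bar b\ge(1-o(1))a$. Since $\bar b\le a$ by (9), we have $\alpha\ge1-o(1)$. The error is therefore at least $(1-o(1))z^2$.

*Step 4: the case $\gamma_0<1$.* Take $\tau_1^2=(1-\eta)\sigma^2/(1-q\gamma)$. Suppose that some $\alpha\ge1/2$ gives error at most $\mathcal E_{\rm mod}$. Since $\mathcal E_{\rm mod}=o(\sigma^2\delta)$, we have $z=o(\sigma\sqrt\delta)$.

Then (12) gives $\sqrt{q\gamma}\,\tau\le x+o(\sigma)$, so $q\gamma\tau^2\le\tau^2-\sigma^2+o(\tau^2)$. Hence $\tau\ge\tau_1$ for large $n$. By (10), the error is at least
$$(1-5\eta)(1-\eta)\frac{\sigma^2s}{n(1-q\gamma)}.\tag{14}$$

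For small $\eta$, (11), (13) and (14) give both claimed bounds. The failure probability is at most $e^{-cs}$, uniformly over smooth, strongly convex penalties.

*Step 5: general penalties.* The minimum-norm minimizer for $P$ is the limit of the minimizers for $P+\|\cdot\|^2/j$. For fixed $j$, replace $P$ by its Moreau envelopes, which increase to $P$, and mollify these with uniform error tending to zero. The resulting penalties are smooth and strongly convex, and their minimizers converge to the one for $P+\|\cdot\|^2/j$.

The set of $b$ that violate either bound is open. Fatou's lemma, applied to each limit in turn, extends the probability bound to every convex penalty. A union bound over $\mathcal P_n$ costs a factor $e^{o(s)}$. Finally, some $\beta^*$ in the support of the prior has failure probability no larger than the average. ∎

**Proof of Lemma 3.** Write $S=\mathcal M^*$ and define the norm
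$$\|f\|_\star=\max\big(\|f\|,\ \sqrt{L/s}\,\|f_{S^c}\|_1\big).$$
For a standard Gaussian vector $Z$, we have $p\,\mathbb E(|Z_1|-\sqrt{2L})_+^2=O(sL^{-3/2})$. On the unit ball of $\|\cdot\|_\star$,
$$|\langle Z,f\rangle|\le\|Z_S\|+\sqrt{2s}+\|(|Z|-\sqrt{2L})_+\|.$$
Hence
$$\mathbb E\sup_{\|f\|_\star\le1}|\langle Z,f\rangle|=O(\sqrt s).\tag{15}$$
The matrix deviation inequality [21] states that, for every bounded set $\mathcal T$,
$$\mathbb E\sup_{f\in\mathcal T}\big|\|Xf\|-\sqrt n\|f\|\big|\le C\,\mathbb E\sup_{f\in\mathcal T}|\langle Z,f\rangle|.$$
Since $s/n\to0$, it follows that, uniformly in $f$,
$$\big|\|Xf\|/\sqrt n-\|f\|\big|\le o_P(1)\|f\|_\star.\tag{16}$$

*An approximate solution.* Let $r_0=\epsilon+Xd\sim N(0,\tau^2I)$. Put $\xi=X_S^Tr_0/n-d_S$, extended by zeros. Given $r_0$, the component of $\xi_S$ orthogonal to $d$ is an isotropic Gaussian vector with variance $\|r_0\|^2/n^2$. The component along $d$ has mean zero and variance at most $2\tau^2/n$. So $\|\xi\|^2=(1+o_P(1))s\tau^2/n$.

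Define $b^\circ=\operatorname{prox}_P(\beta^*+\xi)=\beta^*-d+h^\circ$. This vector is supported on $S$, and $\|h^\circ\|\le\|\xi\|$. Let $g=X^T(y-Xb^\circ)/n$. Then
$$g_S=(\beta^*+\xi-b^\circ)_S+e_S,\qquad e_S=(I-X_S^TX_S/n)h_S^\circ.$$
The first term is the $S$-part of a subgradient of $P$ at $b^\circ$, and $\|e_S\|=o_P(\sigma\sqrt{s/n})$.

For $j\notin S$, put $e_j=(|g_j|-\lambda')_+$, where $\lambda'=(1+\eta/2)\tau\sqrt{2L/n}$. Given $(X_S,\epsilon)$, these $g_j$ are centered Gaussian variables with variance $(1+o_P(1))\tau^2/n$. The tail moment above then gives $\|e\|=o_P(\sigma\sqrt{s/n})$.

*The exact solution.* Let $f=\hat\beta-b^\circ$. The vector $g-X^TXf/n$ is a subgradient of $P$ at $\hat\beta$. On $S$, use monotonicity of the subdifferential. Off $S$, the subgradient at a nonzero coordinate has the same sign and magnitude at least $\lambda$. Together these give
$$\|Xf\|^2/n+(\lambda-\lambda')\|f_{S^c}\|_1\le\|e\|\,\|f\|.$$
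Since $\lambda-\lambda'\ge\frac\eta2\sigma\sqrt{2L/n}$, we obtain $\sqrt{L/s}\,\|f_{S^c}\|_1\le o_P(1)\|f\|$. Then (16) yields $\|f\|\le(1+o_P(1))\|e\|$. Both claims follow with $h=h^\circ+f$. ∎

**Proof of Theorem 2.** Fix a small $\eta>0$, and put $\delta'=(1+\eta)^2\delta$ and $\gamma'=(1+\eta)^2\gamma$. We use three values of a parameter $t\in[0,1]$:

- $t=0$ for the unmodified estimator;
- $t=1$ when $\gamma_0<1$;
- $t=(1-\delta')/(\gamma'-\delta')$ when $\gamma_0>1$.

Set
$$\bar\tau^2=\frac{\sigma^2}{1-\delta'-t^2(\gamma'-\delta')},\qquad \lambda=(1+\eta)\bar\tau\sqrt{2L/n},\qquad \theta=t\lambda/a.$$
In each case $\bar\tau=O(\sigma)$. Hence $\lambda=o(a)$, $\theta\to0$ and $\|d\|=o(\|\beta^*\|)$.

On the support, $d_j^2\le\theta^2\beta_j^{*2}+\lambda^2(1-t^2)$. So $\|d\|^2\le\bar\tau^2[\delta'+t^2(\gamma'-\delta')]$, which means that $\tau\le\bar\tau$. Lemma 3 therefore applies. For $t=0$, it gives $\|\hat\beta-\beta^*\|^2\le(1+o_P(1))\sigma^2\delta'/(1-\delta')$.

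*The best multiple.* For $t>0$, put $\theta'=\theta+(s/\kappa)(1-t)\lambda/a$ and
$$F(v)=(\max(\lambda,\theta v)-\theta'v)^2-(\theta'-\theta)^2v^2.$$
This function vanishes for $v\ge\lambda/\theta$ and is convex on $[a,\lambda/\theta]$. Also $F(a)=\lambda^2(1-t)^2(1-2s/\kappa)\ge0$ by (C2). Thus $F\le F(a)$ on $[a,\infty)$, and
$$\|d-\theta'\beta^*\|^2\le(\theta'-\theta)^2A^2+sF(a)=s\lambda^2(1-t)^2(1-s/\kappa).\tag{17}$$
With $\alpha_0=1/(1-\theta')\to1$, we have $\alpha_0\hat\beta-\beta^*=\alpha_0(h-d+\theta'\beta^*)$.

If $\gamma_0<1$, then (17) vanishes. If $\gamma_0>1$, its right side equals $\sigma^2\delta'(1-1/\gamma')/(1-\delta')$, and $\|h\|^2$ is negligible in comparison. Therefore
$$\|\alpha_0\hat\beta-\beta^*\|^2\le(1+o_P(1))\begin{cases}\sigma^2s/\{n(1-\gamma')\},&\gamma_0<1,\\ \sigma^2\delta'(1-1/\gamma')/(1-\delta'),&\gamma_0>1.\end{cases}\tag{18}$$

*The estimated multiple.* Let $\Pi$ be the projection onto the span of $X\hat\beta$. Then $\hat\alpha X\hat\beta=\Pi y$, so
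$$\|X(\hat\alpha\hat\beta-\beta^*)\|^2\le\|X(\alpha_0\hat\beta-\beta^*)\|^2+\|\Pi\epsilon\|^2.\tag{19}$$
Given $\epsilon$, the vector $X^T\epsilon/\|\epsilon\|$ is standard Gaussian. By (15) and Lemma 3,
$$|\epsilon^TX\hat\beta|\le|\epsilon^TX(\beta^*-d)|+|\epsilon^TXh|=O_P\big(\sigma\sqrt n\|\beta^*\|+\sigma^2s\big).$$
By (16), $\|X\hat\beta\|=(1+o_P(1))\sqrt n\|\beta^*\|$. Since $\|\beta^*\|\ge a\sqrt s$, we obtain $\|\Pi\epsilon\|=o_P(\sigma\sqrt s)$ and $|\hat\alpha|\le1+o_P(1)$.

Both error vectors in (19) thus satisfy $\|f\|_\star\le\|f\|+o_P(\sigma\sqrt{s/n})$. Applying (16) to each shows that (18) also holds with $\hat\alpha$ in place of $\alpha_0$. Letting $\eta\to0$ sufficiently slowly completes the proof. ∎

**Proof of Theorem 3.** We use a primal-dual witness, as in [22]. Write $S=\mathcal M^*$, $X_S=G\Sigma_{SS}^{1/2}$ with $G$ standard Gaussian, and $v=\Sigma_{SS}^{1/2}\beta^*_S$. Put $\theta=\rho/(1+\rho)$. Since $\|v\|^2\ge\mu sa^2$, the assumptions give $s\log p=o(n)$, $\rho\to0$ and $\theta\|v\|=o(\sigma)$.

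Let $b$ vanish off $S$ and solve $X_S^T(y-Xb)/n=\rho\Sigma_{SS}b_S$. Then $\Sigma_{SS}^{1/2}b_S=(1-\theta)v+h$, where
$$h=(G^TG/n+\rho I)^{-1}\big[G^T\epsilon/n+\theta(G^TG/n-I)v\big].$$
Since $\|G^TG/n-I\|_{\rm op}=O_P(\sqrt{s/n})$,
$$\|h-(G^TG)^{-1}G^T\epsilon\|=o_P(\sigma\sqrt{s/n}),\qquad \|h\|=O_P(\sigma\sqrt{s/n}).\tag{20}$$

*On the support.* The component of $h$ along $v$ is $o_P(1)v$. The law of the orthogonal component $h_\perp$ is invariant under rotations that fix $v$. Concentration on the sphere gives
$$\|\Sigma_{SS}^{-1/2}h_\perp\|_\infty=O_P\big(\sigma\sqrt{\log(es)/n}\big)=o_P(a).$$
With probability tending to one, therefore, $|b_j|>a/2=\lambda/(\rho\mu)$ for all $j\in S$. The gradient of $P$ on $S$ is then $\rho\Sigma_{SS}b_S$, and the optimality conditions hold there.

*Off the support.* For $j\notin S$, write $X_j=X_S\Sigma_{SS}^{-1}\Sigma_{Sj}+W_j$. The vector $W_j$ is independent of $(X_S,\epsilon)$ and has independent Gaussian entries of variance at most one. For $r=y-Xb$, the equation defining $b$ gives
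$$X_j^Tr/n-\rho\Sigma_{jS}b_S=W_j^Tr/n.$$
The residual $r=\epsilon+\theta Gv-Gh$ has norm $(1+o_P(1))\sigma\sqrt n$. So, with probability tending to one, all these quantities are strictly smaller than $\lambda$ in magnitude. Hence $b$ is a minimizer. It is unique, because the inequalities are strict and $X_S$ has full column rank.

Finally, $\hat\alpha Xb$ is the projection of $X\hat\beta^S_{OLS}$ onto the span of $Xb$. By (20),
$$\|X(\hat\alpha b-\hat\beta_{OLS}^S)\|\le\|X(b/(1-\theta)-\hat\beta^S_{OLS})\|=o_P(\sigma\sqrt s).\qquad∎$$

**Proof of Theorem 4.** Fix $\eta$ and take the parameters from the proof of Theorem 2, at sample size $n-m$. By (C3), they lie within the range of the grid. Round $\lambda$ up to the grid. Then take the smallest grid value of $\rho$ for which $\theta\ge t\lambda/a$.

Both parameters change by factors $1+o(1)$, so Lemma 3 applies with $\eta/2$. When $t=1$, the bias remains exactly $\theta\beta^*$. When $t<1$, the bound (17) changes by a factor $1+o(1)$. Thus (18) holds for all $K$ training fits at this grid point.

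By rotational invariance, a centered validation fold is equivalent to $m-1$ independent uncentered rows. We keep the notation $(y_j,X_j,\epsilon_j)$ for these rows. Put $\Psi_j(f)=\|X_jf\|^2-2\epsilon_j^TX_jf$. Then
$$1-\operatorname{Corr}(y_j,X_jb_j)^2=\frac{\|\epsilon_j\|^2+\min_\alpha\Psi_j(\alpha b_j-\beta^*)}{\|y_j\|^2},$$
and the minimum is attained at $\tilde\alpha_j$.

Condition on the training data for fold $j$. As $(\lambda,\rho)$ varies, the spaces $\operatorname{span}(b_j,\beta^*)$ form a fixed collection of $O(n^4)$ subspaces of dimension at most two. Gaussian tail bounds give, uniformly over these subspaces,
$$\|X_jf\|^2=(1+o_P(1))m\|f\|^2,\qquad |\epsilon_j^TX_jf|\le O_P(\sigma\sqrt{\log n})\,\|X_jf\|.$$
The assumption on $m$ implies $\sigma^2\log n=o(m\mathcal E_{\rm mod})$. Hence, uniformly,
$$\Psi_j(f)/m=(1+o_P(1))\|f\|^2+o_P(\mathcal E_{\rm mod}).$$

The quantities $\|\epsilon_j\|^2$ and $\|y_j\|^2$ do not depend on $(\lambda,\rho)$, and the ratios $\|y_j\|^2/\|y_1\|^2$ tend to one in probability. Compare the selected grid point with the one constructed above, whose fits we denote by $b_j^0$. This gives
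$$\sum_j\|\tilde\alpha_jb_j-\beta^*\|^2\le(1+o_P(1))\sum_j\|\alpha_0b_j^0-\beta^*\|^2+o_P(\mathcal E_{\rm mod}).$$
Now apply (18) and the convexity of the squared norm. The procedure does not depend on $\eta$, and $\eta$ is arbitrary, so the theorem follows. ∎
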